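\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\bP}{\bar{P}}
\newcommand{\hP}{\hat{P}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\hU}{\hat{U}}
\newcommand{\hV}{\hat{V}}
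\newcommand{\hphi}{\hat{\phi}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\mathrm{Gap_{Ave}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Simple Proof of Efficiency for Nonstationary Low-Rank MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
PORTAL, due to Cheng, Yang and Liang, is a policy optimization algorithm for low-rank Markov decision processes (MDPs) whose rewards, transition kernels and unknown representations change over time. We give a short, self-contained proof of their bound on its average dynamic suboptimality gap. The original analysis carries a drift term through every step. We instead cut time into blocks of one window length and charge the worst possible model error to each block with appreciable drift. On the other blocks, one scalar martingale inequality lets us treat the data as if a fixed MDP had generated them. The proof uses no matrix concentration and never compares the representations of two rounds. For the same algorithm and parameters it gives a stronger bound, in which the variation budget of the representation does not appear. After tuning, the exponent of the average variation in the estimation error improves from $1/6$ to $1/4$.
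\end{abstract}

\section{Introduction}

Low-rank MDPs are a standard model of reinforcement learning (RL) with an unknown representation \citep{agarwal2020,uehara2022}. \citet{portal} studied them in a changing environment. Their algorithm PORTAL fits a model by maximum likelihood estimation (MLE) on the last $W$ rounds, explores with an elliptical bonus, and restarts its target policy every $\tau$ rounds. Their main result (Theorem 4.4 there) states that, with high probability, the average dynamic suboptimality gap over $K$ rounds is
\begin{equation}\label{eq:original}
\tilde O\bigg(\sqrt{\frac{H^4d^2A(A+d^2)}{W}}+\sqrt{\frac{H^3dA(A+d^2)W^2\Delta^\phi}{K}}+\frac{H\sqrt{W^3A}}{K}\Delta^{\sqrt P}+\frac{H}{\sqrt\tau}+\frac{H\tau}{K}(\Delta^P+\Delta^\pi)\bigg).
\end{equation}
Here $H$ is the horizon, $d$ is the rank and $A$ is the number of actions. The budgets $\Delta^P$ and $\Delta^{\sqrt P}$ measure the variation of the kernels, while $\Delta^\phi$ and $\Delta^\pi$ measure that of the representations and the optimal policies.

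The published proof goes through nineteen intermediate statements, and its length has two main sources. (a) Each tool of the stationary theory is proved again with a drift term. (b) The elliptical potential is computed in a representation that moves, which calls for perturbation bounds on inverse covariance matrices and produces the term with $\Delta^\phi$.

Our \textbf{main contribution} is a proof of \eqref{eq:original} that needs neither.

\begin{itemize}[leftmargin=0.2in,itemsep=1mm]
\item We observe that the third term of \eqref{eq:original} already pays for giving up on every block of $W$ rounds whose drift exceeds about $1/W$. On any other block, the drift changes a sum of $W$ expectations by at most one. It therefore costs an additive constant in one concentration inequality, after which the argument is stationary.

\item We prove the stationary part in full. Three choices of test function in that same inequality give the MLE guarantee, the validity of the bonus and the size of the bonus. The only other ingredients are three textbook lemmas, whose proofs we include.

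\item The resulting bound (Theorem~\ref{thm:main}) implies \eqref{eq:original} with the second term deleted and the factor $\sqrt A$ removed from the third.
\end{itemize}

\section{Related Works}

We know of no proof of \eqref{eq:original} other than the original one. The ideas that we borrow come from three lines of work.

\textbf{Nonstationary RL: Sliding Windows.} \citet{garivier2011} analyze sliding-window bandits by discarding the rounds that follow a change point. \citet{chen2019} and \citet{wei2021} divide time into nearly stationary intervals for the purpose of analysis. Our division into blocks is in this tradition. What we add is that a crude threshold suffices for \eqref{eq:original}, and that below it the drift can be confined to a single lemma.

\textbf{Nonstationary RL: Policy Optimization.} Combining the performance difference identity \citep{kakade2002} with exponential weights at each state goes back to \citet{evendar2009}; see also \citet{cai2020}. Restarts, analyzed against a comparator fixed in each period, are used by \citet{fei2020} and \citet{portal}. \citet{zhao2023} apply the identity in a learned low-rank model. Lemma~\ref{lem:gap} is a compact form of these arguments.

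\textbf{Stationary RL under Low-rank MDPs.} The exponential moment analysis of MLE is classical \citep{zhang2006}, and \citet{agarwal2020} used it for low-rank MDPs. We use the one-step-back argument of \citet{agarwal2020} and \citet{uehara2022}, and the induction on truncated values from the analysis of RAFFLE \citep{raffle}. We apply the elliptical potential to mean features, as \citet{du2021} do. The analyses of \citet{uehara2022} and \citet{portal} compare empirical and population covariance matrices. Two recent papers on other algorithms are closer to our scalar treatment. \citet{huang2026ac} bound expected bonuses by scalar concentration and a cover of the set of matrices; we avoid the cover by monotonicity. \citet{huang2026pac} build a bonus directly from fitted expectations at the observed samples, which is also the quantity controlled in our proof of Lemma~\ref{lem:three}(b).

\section{Formulation}

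\textbf{Notations:} We write $[n]=\{1,\dots,n\}$ and $\norm{x}_\Sigma=\sqrt{x^\top\Sigma x}$. The total variation distance is $\norm{p-q}_{TV}=\frac12\int|p-q|$. Thus $|\Eb_pu-\Eb_qu|\le c\norm{p-q}_{TV}$ whenever $u$ takes values in an interval of length $c$, a fact we use without comment. The notation $\tilde O$ hides logarithmic factors, including that of the size of the model class.

\subsection{Episodic MDPs and Low-rank Structure}

An episodic MDP has a state space $\Sc$, a set $\Ac$ of $A\ge2$ actions, a horizon $H$, a fixed initial state $s_1$, transition densities $P_h(s'|s,a)$ and rewards $r_h(s,a)\ge0$. Rewards are normalized so that $\sum_hr_h(s_h,a_h)\le1$ along every sequence of states and actions. Policies are Markov and may be randomized. We denote by $\Pb_P^\pi$ and $\Eb_P^\pi$ the law of the trajectory $(s_1,a_1,\dots,s_H,a_H)$ and its expectation. The value and action-value functions are $V^\pi_{h,P,r}$ and $Q^\pi_{h,P,r}$, with values in $[0,1]$, and $V^\pi_{P,r}=V^\pi_{1,P,r}(s_1)$. We write $(P_hg)(s,a)=\int P_h(s'|s,a)g(s')ds'$.

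\begin{definition}[Low-rank kernels]\label{def:lowrank}
Maps $\phi:\Sc\times\Ac\to\Rb^d$ and $\mu:\Sc\to\Rb^d$ define a low-rank kernel if $\langle\phi(s,a),\mu(s')\rangle$ is a transition density, $\norm{\phi(s,a)}_2\le1$ for all $(s,a)$, and $\norm{\int\mu(s)g(s)ds}_2\le\sqrt d$ for all $g:\Sc\to[0,1]$.
\end{definition}

\subsection{Nonstationary Environment and Evaluation Metric}

There are $K$ rounds. At the start of round $k$, the environment chooses low-rank kernels $P^k=\{P_h^k\}_{h\in[H]}$ and rewards $r^k$, possibly depending on the earlier rounds. The agent runs $H$ exploration episodes under $P^k$ and then observes $r^k$. Its target policy $\pi^k$ depends only on the earlier rounds. Let $\pi^{\star,k}$ be an optimal policy for $(P^k,r^k)$.

\begin{definition}[Average dynamic suboptimality gap]
$\Gap(K)=\frac1K\sum_{k=1}^K\big[V^{\pi^{\star,k}}_{P^k,r^k}-V^{\pi^k}_{P^k,r^k}\big]$.
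\end{definition}

\section{The Algorithm and Its Theoretical Guarantee}

\subsection{Base Algorithm: PORTAL}

We recall the algorithm of \citet{portal}. Its inputs are finite classes $\Phi$ and $\Psi$, integers $W,\tau\in[K]$, a stepsize $\eta$, and deterministic sequences $\lambda_k$ and $\alpha_k$ (written $\lambda_{k,W}$ and $\tilde\alpha_{k,W}$ there). Let $\Pc$ be the set of pairs in $\Phi\times\Psi$ that define a low-rank kernel; we identify a pair with its kernel. The window of round $k$ is $\Ic_k=\{i\ge1:k-W<i\le k\}$. Starting from uniform policies $\tpi^0$ and $\pi^1$, round $k$ has three steps.

\textbf{Step 1. Data Collection:} For each $h\in[H]$, run episode $(k,h)$. It follows the exploration policy $\tpi^{k-1}$ before step $h-1$ and takes uniform actions from then on. Nothing after $s_{h+1}$ is used.

\textbf{Step 2. Model Learning and Exploration Policy:} Let $\hP_h^k=(\hphi_h^k,\hmu_h^k)\in\Pc$ maximize the likelihood of the step-$h$ transitions in the episodes $(i,h)$, $i\in\Ic_k$. For $h<H$, let $x_h^i$ be the pair $(s_h,a_h)$ in episode $(i,h+1)$, and set
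\[
\hU_h^k=\lambda_kI_d+\sum_{i\in\Ic_k}\hphi_h^k(x_h^i)\hphi_h^k(x_h^i)^\top,\qquad
b_h^k(s,a)=\min\big\{1,\alpha_k\norm{\hphi_h^k(s,a)}_{(\hU_h^k)^{-1}}\big\}.
\]
Set $b_H^k=0$.\footnote{The original pseudocode would take the covariance data for step $H$ from an episode $H+1$, which it does not run. The last transition affects no value, so no bonus is needed there. If that episode is added instead, Lemma~\ref{lem:three}(c) also holds for $h=H$, the sums over $h$ in the proof of Lemma~\ref{lem:quiet} include $h=H$, and all constants stay the same.} The policy $\tpi^k$ maximizes the truncated value $\hV_1^\pi(s_1)$, where $\hV_{H+1}^\pi=0$ and
\begin{equation}\label{eq:truncated}
\hV_h^\pi(s)=\Eb_{a\sim\pi_h(\cdot|s)}\min\big\{1,\;b_h^k(s,a)+(\hP_h^k\hV_{h+1}^\pi)(s,a)\big\}.
\end{equation}

\textbf{Step 3. Target Policy:} If $k\equiv1\pmod\tau$, both $\pi^k$ and $\pi^{k+1}$ are uniform. Otherwise, set $\hQ_h^k=Q^{\pi^k}_{h,\hP^k,r^k}$ and $\pi_h^{k+1}(a|s)\propto\pi_h^k(a|s)\exp\{\eta\hQ_h^k(s,a)\}$.

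\subsection{Technical Assumptions}

The assumptions are those of \citet{portal}.

\begin{assumption}[Realizability]\label{as:real}
$P_h^k\in\Pc$ for all $k$ and $h$.
\end{assumption}
\begin{assumption}[Bounded Density]\label{as:density}
$p(s'|s,a)\le B$ for all $p\in\Pc$ and all $(s,a,s')$.
\end{assumption}
\begin{assumption}[Reachability]\label{as:reach}
$P_h^k(s'|s,a)\ge p_{\min}>0$ for all $k$, $h$ and $(s,a,s')$.
\end{assumption}

\textbf{Variation Budgets:} Put $P^{K+1}=P^K$ and $\pi^{\star,0}=\pi^{\star,1}$. With $v_h^k=\sup_{s,a}\norm{P_h^{k+1}(\cdot|s,a)-P_h^k(\cdot|s,a)}_{TV}$, define
\[
\Delta^P=\sum_{k,h}v_h^k,\qquad \Delta^{\sqrt P}=\sum_{k,h}\sqrt{v_h^k},\qquad
\Delta^\pi=\sum_{k,h}\sup_s\norm{\pi_h^{\star,k}(\cdot|s)-\pi_h^{\star,k-1}(\cdot|s)}_{TV}.
\]
A subscript, as in $\Delta^P_J$, restricts the sum to rounds $k\in J$. The budget $\Delta^\phi$ in \eqref{eq:original} is the corresponding sum for the true representations in Euclidean norm. We will not need it.

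\subsection{Theoretical Guarantee}

Three choices keep the analysis short.
\begin{enumerate}[leftmargin=6mm,itemsep=1mm]
\item \emph{Counting the blocks that drift.} We measure model error by the total variation distance between trajectory laws. This is at most one, so a block that we give up on costs at most $W$.
\item \emph{Freezing the whole kernel.} On any other block we compare all estimates with one true kernel. That kernel has one representation, so the ordinary elliptical potential lemma applies.
\item \emph{Using only scalar tests.} We verify the bonus directly in the empirical covariance norm. To bound its size, we dominate it by the bonuses computed from initial segments of the window. For a fixed $\phi$, each of these is known before the next sample is drawn.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:real}--\ref{as:reach} hold. Fix $\delta\in(0,1)$ and $\theta\in(0,\frac12]$, and put $\kappa=(B/p_{\min})^\theta$ and $L_k=4\log(2|\Phi||\Psi|kH/\delta)$. Run PORTAL with $\eta=\sqrt{(\log A)/\tau}$ and any parameters satisfying
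\begin{equation}\label{eq:parameters}
\lambda_k\ge1,\qquad\alpha_k\ge\sqrt{\lambda_kd+9AL_k/\theta}.
\end{equation}
Let $\alpha=\max_{k\le K}\alpha_k$. With probability at least $1-\delta$, $\Gap(K)$ is at most
\begin{equation}\label{eq:main}
\underbrace{88H^2\alpha d\log(eW)\sqrt{\frac AW}+\frac{8H}{K}\min\Big\{\sqrt{\kappa W^3}\,\Delta^{\sqrt P},\;\kappa W^2\Delta^P\Big\}}_{(I)}
+\underbrace{5H\sqrt{\frac{\log A}{\tau}}+\frac{\tau}{K}\big(2H\Delta^P+\Delta^\pi\big)}_{(II)}.
\end{equation}
\end{theorem}

To recover \eqref{eq:original}, take $\theta=\frac12$. \citet{portal} use the same stepsize, a regularizer $\lambda_k$ equal to $d$ times a logarithmic factor, and $\alpha_k=5\sqrt{\lambda_kd+AL_k}$. These satisfy \eqref{eq:parameters} and give $\alpha=\tilde O(\sqrt{A+d^2})$. Each term of \eqref{eq:main} is then bounded by its counterpart in \eqref{eq:original}. This includes the dependence on $B/p_{\min}$: here $\kappa=\sqrt{B/p_{\min}}$ is the constant $C_B$ of their proof, whose square root multiplies the third term in their appendix and is suppressed in \eqref{eq:original}.

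Alternatively, $\theta=1/(2+\log(B/p_{\min}))$ gives $\kappa\le e$, so the whole bound depends on $B/p_{\min}$ only through its logarithm. Tuning $W$ and $\tau$ then gives the following.

\begin{corollary}\label{cor:tuned}
Take this $\theta$ and equality in \eqref{eq:parameters}, and let $C=H^2d\sqrt{A(A+d)}$. If the variation budgets are known in advance, $W$ and $\tau$ can be chosen so that, with probability at least $1-\delta$,
\[
\Gap(K)\le\tilde O\bigg(\frac{C}{\sqrt K}+\min\Big\{C^{\frac34}\Big(\frac{H\Delta^{\sqrt P}}{K}\Big)^{\frac14},\;C^{\frac45}\Big(\frac{H\Delta^P}{K}\Big)^{\frac15}\Big\}+H\Big(\frac{\Delta^P+\Delta^\pi}{K}\Big)^{\frac13}\bigg).
\]
\end{corollary}

The corresponding middle term in \citet{portal} scales as $((\Delta^{\sqrt P}+\Delta^\phi)/K)^{1/6}$. They obtain the exponent $1/4$ only when the representation is constant. We prove the theorem in Appendix~\ref{app:main} and the corollary in Appendix~\ref{app:cor}.

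\section{Conclusion}

The guarantee for PORTAL follows from a stationary argument on the blocks with little drift and a count of the remaining blocks. Changes in the representation matter only through the changes they cause in the kernel. Bounded density and reachability are used once, to bound a likelihood ratio. We do not know whether the exponents in Corollary~\ref{cor:tuned} are the best possible for this algorithm.

\newpage
\appendix

\noindent{\Large\bf Supplementary Materials}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout, $\ell=\log(eW)\ge1$. Note that $\kappa\ge1$. We measure model error by
\[
D(P,P')=\sup_\pi\norm{\Pb_P^\pi-\Pb_{P'}^\pi}_{TV}\le1,\qquad\eps_k=D(\hP^k,P^k).
\]
The distance $D$ satisfies the triangle inequality. By Lemma~\ref{lem:tv}(a), $D(P^i,P^j)\le\Delta^P_J$ whenever $i$ and $j$ lie in an interval $J$ of rounds.

\textbf{Organization of the Proof.} Appendix~\ref{app:gap} reduces the theorem to a bound on $\sum_k\eps_k$. Appendix~\ref{app:quiet} bounds this sum on a block with little drift, and Appendix~\ref{app:finish} counts the other blocks. The probabilistic estimates are proved in Appendix~\ref{app:support}.

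\subsection{Decomposition of the Average Suboptimality Gap}\label{app:gap}

\begin{lemma}\label{lem:gap}
On every run of the algorithm,
\[
\Gap(K)\le\frac{4H}{K}\sum_{k=1}^K\eps_k+5H\sqrt{\frac{\log A}{\tau}}+\frac\tau K\big(2H\Delta^P+\Delta^\pi\big).
\]
\end{lemma}

\begin{proof}
Let $T$ be a restart period with first round $t$, and let $\pi^\circ=\pi^{\star,t}$. For $k\in T\setminus\{t\}$, define a function of the trajectory by
\[
Z_k=\sum_{h=1}^H\big\langle\hQ_h^k(s_h,\cdot),\;\pi_h^\circ(\cdot|s_h)-\pi_h^k(\cdot|s_h)\big\rangle\in[-H,H].
\]
Under $\Pb_{\hP^k}^{\pi^\circ}$, the $h$th summand has the same mean as $r_h^k(s_h,a_h)+V_{h+1}(s_{h+1})-V_h(s_h)$, where $V_h=V^{\pi^k}_{h,\hP^k,r^k}$ and $V_{H+1}=0$. Telescoping gives $\Eb_{\hP^k}^{\pi^\circ}Z_k=V^{\pi^\circ}_{\hP^k,r^k}-V^{\pi^k}_{\hP^k,r^k}$. We replace $\pi^{\star,k}$ by $\pi^\circ$ using Lemma~\ref{lem:tv}(a), then $P^k$ by $\hP^k$, and finally $\hP^k$ by $P^t$:
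\begin{align*}
V^{\pi^{\star,k}}_{P^k,r^k}-V^{\pi^k}_{P^k,r^k}
&\le\Delta_T^\pi+2\eps_k+\Eb_{\hP^k}^{\pi^\circ}Z_k\\
&\le\Delta_T^\pi+2\eps_k+2H(\eps_k+\Delta_T^P)+\Eb_{P^t}^{\pi^\circ}Z_k.
\end{align*}
The last law does not depend on $k$, and Lemma~\ref{lem:hedge} gives $\sum_{k\in T\setminus\{t\}}Z_k\le\frac98H\sqrt{\tau\log A}$ on every trajectory. Round $t$ contributes at most $1\le\frac54H\sqrt{\tau\log A}$. Sum over the at most $2K/\tau$ periods and divide by $K$.
\end{proof}

\subsection{Model Estimation Error Bound}\label{app:quiet}

Divide $[K]$ into consecutive blocks of $W$ rounds, the last possibly shorter. For a block $J$, let $J^+$ be its union with the preceding block, if there is one. Then $\Ic_k\subseteq J^+$ for all $k\in J$. The \emph{frozen kernel} $\bP$ of $J$ is the true kernel in the first round of $J^+$. We call $J$ \emph{quiet} if $\kappa W\Delta^P_{J^+}\le1$, in which case
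\begin{equation}\label{eq:quiet}
D(P^i,\bP)\le\frac1{\kappa W}\qquad\text{for all }i\in J^+.
\end{equation}
For $k\in J$ we use the following notation.
\[
\begin{array}{ll}
f_h^k(s,a)&\norm{\hP_h^k(\cdot|s,a)-\bP_h(\cdot|s,a)}_{TV}\text{ for }h<H,\text{ and }0\text{ for }h=H\\[1mm]
g_h^k(s)&\max_af_h^k(s,a)\\[1mm]
G_h^k(s)&\max_a\max\{f_h^k(s,a),b_h^k(s,a)\}\\[1mm]
\bE_{i,h}&\text{expectation over a fresh trajectory drawn from $\bP$ with the policy of episode $(i,h)$}
\end{array}
\]
All three functions take values in $[0,1]$. Inside an expectation, functions computed from the data are held fixed, and a function with subscript $h$ is evaluated at step $h$.

Uniform actions give two elementary bounds. For $u\ge0$ and $h<H$,
\begin{equation}\label{eq:uniform}
\max_au(s,a)\le A\,\Eb_{a\sim\mathrm{Unif}(\Ac)}u(s,a),\qquad
\bE_{i,h+1}u(s_h,a_h)\le A\,\bE_{i,h}u(s_h,a_h).
\end{equation}
The second holds because the two policies differ at most at step $h-1$, where that of episode $(i,h)$ is uniform.

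\begin{lemma}\label{lem:quiet}
On the event of Lemma~\ref{lem:three}, every quiet block $J$ satisfies $\sum_{k\in J}\eps_k\le11H\alpha d\ell\sqrt{AW}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Reduction to the exploration policy.} Fix $k\in J$ and a policy $\pi$. Let $u_h(s)\le1$ be the total variation distance between the laws of the rest of the trajectory under $(\bP,\pi)$ and $(\hP^k,\pi)$, started from $s_h=s$. We claim that $u_h\le g_h^k+\hV_h^\pi$. This holds for $h=H$ because $u_H=0$. If it holds for $h+1$, then Lemma~\ref{lem:three}(b) gives $\hP_h^ku_{h+1}\le\min\{1,b_h^k+\hP_h^k\hV_{h+1}^\pi\}$. Hence, by Lemma~\ref{lem:tv}(a) and \eqref{eq:truncated},
\[
u_h(s)\le\Eb_{a\sim\pi_h(\cdot|s)}\big[f_h^k(s,a)+(\hP_h^ku_{h+1})(s,a)\big]\le g_h^k(s)+\hV_h^\pi(s),
\]
which proves the claim. Maximizing over $\pi$ yields $D(\hP^k,\bP)\le g_1^k(s_1)+\hV_1^{\tpi^k}(s_1)$.

Truncated values lie in $[0,1]$, so $b_h^k+\hP_h^k\hV^\pi_{h+1}\le2G_h^k+\bP_h\hV^\pi_{h+1}$. Unrolling \eqref{eq:truncated} and using \eqref{eq:quiet}, we obtain
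\begin{equation}\label{eq:explore}
\eps_k\le\frac1W+3\sum_{h<H}\Eb_{\bP}^{\tpi^k}G_h^k.
\end{equation}

\textbf{Step 2: Summation over the block.} Fix $h<H$. There are vectors with $\norm{z_j}_2\le1$ and $\norm{w_k}_2\le\sqrt d$ such that
\[
\Eb_{\bP}^{\tpi^j}G_h^k=\langle z_j,w_k\rangle\qquad\text{for all }j,k\in J.
\]
For $h\ge2$, write $\bP_{h-1}=\langle\bar\phi,\bar\mu\rangle$ and take $z_j=\Eb_{\bP}^{\tpi^j}\bar\phi(s_{h-1},a_{h-1})$ and $w_k=\int\bar\mu G_h^k$. For $h=1$, take $z_j=z$ and $w_k=G_1^k(s_1)z$ for any fixed unit vector $z$.

Let $\Sigma_k=I_d+\sum_{j\in J,\,j<k}z_jz_j^\top$. For each $j$ in this sum, $j+1\in\Ic_k$, and episode $(j+1,h+1)$ reaches $s_h$ by following $\tpi^j$. Jensen's inequality, \eqref{eq:uniform}, Lemma~\ref{lem:three}(a,c) and \eqref{eq:parameters} therefore give
\begin{align*}
\norm{w_k}_{\Sigma_k}^2&\le d+A\sum_{i\in\Ic_k}\bE_{i,h+1}\big[(f_h^k)^2+(b_h^k)^2\big]\\
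&\le d+A\big(AL_k/\theta+2L_k+4\alpha^2d\ell\big)\le5A\alpha^2d\ell.
\end{align*}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:potential},
\[
\sum_{k\in J}\langle z_k,w_k\rangle\le\Big(\sum_{k\in J}\norm{z_k}^2_{\Sigma_k^{-1}}\Big)^{1/2}\Big(\sum_{k\in J}\norm{w_k}^2_{\Sigma_k}\Big)^{1/2}\le\alpha d\ell\sqrt{10AW}.
\]
Sum \eqref{eq:explore} over $k\in J$ and use $1+3\sqrt{10}\le11$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}\label{app:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A block $J$ that is not quiet has $\kappa W\Delta^P_{J^+}>1$. Since the square root is subadditive, it also has $\sqrt{\kappa W}\Delta^{\sqrt P}_{J^+}>1$. Each round belongs to at most two of the sets $J^+$, so the number of such blocks is at most $2\min\{\sqrt{\kappa W}\Delta^{\sqrt P},\kappa W\Delta^P\}$. Each of them contributes at most $W$ to $\sum_k\eps_k$. There are at most $2K/W$ quiet blocks. By Lemma~\ref{lem:quiet}, with probability at least $1-\delta$,
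\[
\frac1K\sum_{k=1}^K\eps_k\le22H\alpha d\ell\sqrt{\frac AW}+\frac2K\min\Big\{\sqrt{\kappa W^3}\,\Delta^{\sqrt P},\;\kappa W^2\Delta^P\Big\}.
\]
Substituting this into Lemma~\ref{lem:gap} gives \eqref{eq:main}.
\end{proof}

\subsection{Supporting Lemmas}\label{app:support}

Let $\Fc_i$ be the history before the episodes of round $i$, including the choice of $P^i$. Let $\xi^{i,h}$ be the trajectory of episode $(i,h)$. A \emph{test} for round $k$ is a sequence $(\psi_i)_{i\in\Ic_k}$ of nonnegative functions of a trajectory, where each $\psi_i$ is determined by $\Fc_i$ and takes values in an interval of length $\kappa$. The frozen kernel of the block containing $k$ is determined by $\Fc_i$ for every $i\in\Ic_k$, so a test may depend on it.

\begin{lemma}[Freezing]\label{lem:freeze}
Fix $k$, $h$ and a test. Outside an event of probability at most $e^{1-L_k}$, if the block containing $k$ is quiet, then
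\begin{equation}\label{eq:freeze}
\sum_{i\in\Ic_k}\log\psi_i(\xi^{i,h})\le L_k+\sum_{i\in\Ic_k}\big(\bE_{i,h}\psi_i-1\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $m_i=\Eb[\psi_i(\xi^{i,h})\mid\Fc_i]$. Since $m_ie^{1-m_i}\le1$, the product $\prod_i\psi_i(\xi^{i,h})e^{1-m_i}$ has expectation at most one. By Markov's inequality, outside an event of probability at most $e^{1-L_k}$,
\[
\sum_i\log\psi_i(\xi^{i,h})\le L_k-1+\sum_i(m_i-1).
\]
If the block is quiet, \eqref{eq:quiet} gives $m_i\le\bE_{i,h}\psi_i+1/W$, and there are at most $W$ terms.
\end{proof}

\begin{lemma}[MLE and bonus]\label{lem:three}
With probability at least $1-\delta$, for every $k$ in a quiet block and every $h<H$:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1mm]
\item $\sum_{i\in\Ic_k}\bE_{i,h}[(f_h^k)^2]\le L_k/\theta$;
\item $\hP_h^kg_{h+1}^k\le b_h^k$ on $\Sc\times\Ac$;
\item $\sum_{i\in\Ic_k}\bE_{i,h+1}[(b_h^k)^2]\le2L_k+4\alpha_k^2d\ell$.
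\end{enumerate}
\end{lemma}

\begin{proof}
Fix $k$ and $h<H$, and write $x=(s_h,a_h)$. All sums over $i$ run over $\Ic_k$. We use three families of tests, the first on the episodes $(i,h)$ and the other two on the episodes $(i,h+1)$.
\begin{enumerate}[label=(T\arabic*),leftmargin=12mm,itemsep=1mm]
\item For $p\in\Pc$, let $\psi_i=\big(p(s_{h+1}|x)/\bP_h(s_{h+1}|x)\big)^\theta$. This lies in $[0,\kappa]$ by Assumptions~\ref{as:density} and~\ref{as:reach}.
\item For $p,p'\in\Pc$, let $\psi_i=1+(pg)(x)^2\in[1,2]$, where $g(s)=\max_a\norm{p'(\cdot|s,a)-\bP_{h+1}(\cdot|s,a)}_{TV}$.
\item For $\phi\in\Phi$, let $\psi_i=e^{-Y_i(x)}\in[0,1]$, where
\[
Y_i(x)=\min\big\{1,\alpha_k^2\norm{\phi(x)}^2_{U_i^{-1}}\big\},\qquad U_i=\lambda_kI_d+\sum_{j\in\Ic_k,\,j<i}\phi(x_h^j)\phi(x_h^j)^\top.
\]
\end{enumerate}
There are at most $3|\Phi|^2|\Psi|^2$ tests for each $(k,h)$, and
\[
\sum_k3|\Phi|^2|\Psi|^2He^{1-L_k}\le\frac{3e\delta}{16}\sum_kk^{-4}\le\delta.
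\]
So with probability at least $1-\delta$, inequality \eqref{eq:freeze} holds for all these tests in all quiet blocks. On this event we may choose $p$, $p'$ and $\phi$ after seeing the data.

\textbf{(a)} Take $p=\hP_h^k$ in (T1). The left side of \eqref{eq:freeze} is nonnegative, because $\hP_h^k$ maximizes the likelihood and $\bP_h\in\Pc$. By Lemma~\ref{lem:tv}(b), $\bE_{i,h}\psi_i-1\le-\theta\,\bE_{i,h}[(f_h^k)^2]$. Rearranging gives (a).

\textbf{(b)} If $h=H-1$, then $g_{h+1}^k=0$ and there is nothing to prove. Otherwise take $(p,p')=(\hP_h^k,\hP_{h+1}^k)$ in (T2), so that $\psi_i=1+y(x)^2$ with $y=\hP_h^kg_{h+1}^k$. We have $0\le y\le f_h^k+\bP_hg_{h+1}^k$. By Jensen's inequality and \eqref{eq:uniform},
\[
\bE_{i,h+1}[y(x)^2]\le2\,\bE_{i,h+1}\big[(f_h^k)^2+(g_{h+1}^k)^2\big]\le2A\,\bE_{i,h}[(f_h^k)^2]+2A\,\bE_{i,h+1}[(f_{h+1}^k)^2].
\]
By (a), the sum of these over $i$ is at most $4AL_k/\theta$. Since $\log(1+t)\ge t/2$ on $[0,1]$, inequality \eqref{eq:freeze} gives $\sum_iy(x_h^i)^2\le2L_k+8AL_k/\theta\le9AL_k/\theta$. Now $y=\langle\hphi_h^k,w\rangle$ with $w=\int\hmu_h^kg_{h+1}^k$, and
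\[
\norm{w}_{\hU_h^k}^2=\lambda_k\norm{w}_2^2+\sum_iy(x_h^i)^2\le\lambda_kd+9AL_k/\theta\le\alpha_k^2.
\]
Hence $y\le\alpha_k\norm{\hphi_h^k}_{(\hU_h^k)^{-1}}$ by the Cauchy--Schwarz inequality. As $y\le1$, this proves (b).

\textbf{(c)} Take $\phi=\hphi_h^k$ in (T3). Then $U_i\preceq\hU_h^k$, so $(b_h^k)^2\le Y_i$ for every $i$. Since $e^{-t}-1\le-t/2$ on $[0,1]$, inequality \eqref{eq:freeze} and Lemma~\ref{lem:potential} give
\[
\sum_i\bE_{i,h+1}[(b_h^k)^2]\le\sum_i\bE_{i,h+1}Y_i(x)\le2L_k+2\sum_iY_i(x_h^i)\le2L_k+4\alpha_k^2d\ell.\qedhere
\]
\end{proof}

\section{Further Discussion and Proof of Corollary~\ref{cor:tuned}}\label{app:cor}

\subsection{A Shortcut When the Density Ratio Is Constant}

If $\rho=B/p_{\min}$ is regarded as a constant in every term of \eqref{eq:original}, the proof becomes shorter still: Lemma~\ref{lem:quiet} and the tests (T2) and (T3) are not needed. Under $\bP$ and any policy, the state $s_h$ has density in $[p_{\min},B]$ for $h\ge2$, and $s_1$ is fixed. Thus $\Eb_{\bP}^\pi[(f_h^k)^2]\le\rho A\,\bE_{i,h}[(f_h^k)^2]$ for all $\pi$ and $i$. On a quiet block, repeated use of Lemma~\ref{lem:tv}(a), followed by Lemma~\ref{lem:three}(a), gives
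\[
\eps_k\le\frac1W+\sup_\pi\sum_{h<H}\Eb_{\bP}^\pi f_h^k\le\frac1W+H\sqrt{\frac{\rho AL_k}{\theta\min\{k,W\}}}.
\]
The average of $\min\{k,W\}^{-1/2}$ over $k\in[K]$ is at most $2/\sqrt W$, and one concludes as in Appendix~\ref{app:finish}. However, this puts $\sqrt\rho$ in the leading term, where the original analysis has no such factor. Theorem~\ref{thm:main} avoids that loss.

\subsection{Proof of Corollary~\ref{cor:tuned}}

\begin{proof}
The stated parameters give $\kappa\le e$ and $\alpha=\tilde O(\sqrt{A+d})$. Up to logarithmic factors, each part of \eqref{eq:main} has the form $an^{-1/2}+bn^q$ with $a\ge1$. For part $(I)$, $n=W$, $a=C$, and $(b,q)$ is either $(H\Delta^{\sqrt P}/K,\frac32)$ or $(H\Delta^P/K,2)$. For part $(II)$, $n=\tau$, $a=H$ and $(b,q)=(H(\Delta^P+\Delta^\pi)/K,1)$.

If $b\le a$, take $n=\min\{K,\lfloor(a/b)^{2/(2q+1)}\rfloor\}$, with $n=K$ when $b=0$. Then
\[
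an^{-1/2}+bn^q\le aK^{-1/2}+3a^{\frac{2q}{2q+1}}b^{\frac1{2q+1}}.
\]
If $b>a$, the right side exceeds one and bounds $\Gap(K)$ trivially. Choosing the better of the two options for $W$ proves the claim.
\end{proof}

\section{Auxiliary Lemmas}

The following facts are standard. Lemma~\ref{lem:tv}(b) rests on Le Cam's inequality \citep[Lemma 2.3]{tsybakov2009}. For Lemma~\ref{lem:potential} see \citet[Lemma 11]{abbasi2011}, and for Lemma~\ref{lem:hedge} see \citet[Theorem 2.2]{cesa2006}.

\begin{lemma}[Total Variation]\label{lem:tv}
Let $p$ and $q$ be probability densities.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1mm]
\item For kernels $M$ and $M'$, the distance between the joint densities $p(x)M(y|x)$ and $q(x)M'(y|x)$ is at most $\norm{p-q}_{TV}+\Eb_{x\sim q}\norm{M(\cdot|x)-M'(\cdot|x)}_{TV}$. Consequently,
\[
\norm{\Pb_P^\pi-\Pb_{P'}^{\pi'}}_{TV}\le\sum_h\sup_{s,a}\norm{P_h(\cdot|s,a)-P'_h(\cdot|s,a)}_{TV}+\sum_h\sup_s\norm{\pi_h(\cdot|s)-\pi'_h(\cdot|s)}_{TV}.
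\]
\item If $q>0$ and $0<\theta\le\frac12$, then $\Eb_q[(p/q)^\theta]\le1-\theta\norm{p-q}_{TV}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use the triangle inequality through $q(x)M(y|x)$, and iterate along the trajectory. For (b), let $t=\norm{p-q}_{TV}$. The Cauchy--Schwarz inequality gives $(\int\sqrt{pq})^2\le\int\min\{p,q\}\int\max\{p,q\}=1-t^2$. By concavity, $\Eb_q[(p/q)^\theta]\le(\int\sqrt{pq})^{2\theta}\le(1-t^2)^\theta\le1-\theta t^2$.
\end{proof}

\begin{lemma}[Elliptical Potential]\label{lem:potential}
Let $z_1,\dots,z_n\in\Rb^d$ have norm at most one, let $n\le W$ and $\lambda\ge1$, and put $U_i=\lambda I_d+\sum_{j<i}z_jz_j^\top$. Then $\sum_{i=1}^n\norm{z_i}^2_{U_i^{-1}}\le2d\log(eW)$.
\end{lemma}

\begin{proof}
The number $t_i=\norm{z_i}^2_{U_i^{-1}}$ lies in $[0,1]$, and $\det U_{i+1}=(1+t_i)\det U_i$. Hence $\sum_it_i\le2\sum_i\log(1+t_i)=2\log\det(U_{n+1}/\lambda)\le2d\log(1+W)$.
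\end{proof}

\begin{lemma}[Exponential Weights]\label{lem:hedge}
Let $q_1,\dots,q_n\in[0,1]^\Ac$, $\eta>0$ and $p_i(a)\propto\exp\{\eta\sum_{j<i}q_j(a)\}$. Every distribution $p$ on $\Ac$ satisfies $\sum_{i=1}^n\langle q_i,p-p_i\rangle\le(\log A)/\eta+\eta n/8$.
\end{lemma}

\begin{proof}
Let $S_i=\frac1A\sum_a\exp\{\eta\sum_{j\le i}q_j(a)\}$, so that $S_0=1$. Hoeffding's lemma gives $\log(S_i/S_{i-1})=\log\Eb_{a\sim p_i}e^{\eta q_i(a)}\le\eta\langle q_i,p_i\rangle+\eta^2/8$. Sum over $i$ and use $\log S_n\ge\eta\sum_i\langle q_i,p\rangle-\log A$.
\end{proof}

\end{document}
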